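# Delay-Dependent Minimax Rates for Limited-Delay Universal Lossy Source Coding

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study fixed-rate lossy coding of an individual sequence of length $T$ with delay $\delta$, in competition with $N$ reference codes of delay $\delta$ and decoder memory $s$. For a fixed rate, György and Neu obtained a normalized distortion redundancy of order $\sqrt{(s+\ln(TN))\ln N/T}$, whatever the delay. Under the same assumptions we achieve order $(s+1)\sqrt{\ln N/(T(\delta+s+1))}$, up to an additive $O(1/T)$ term. Thus the extra logarithm disappears, and the redundancy decreases as $1/\sqrt\delta$ even though the reference codes see as far ahead as the universal code. If the reference decoders are memoryless, or the reference codes use at most half of the delay, we gain a further factor of order $1+\ln(\delta+1)/(s+1)$. A lower bound matches this refined rate in $T$, $N$, $s$ and $\delta$ simultaneously. In particular, for memoryless decoders and long sequences the minimax redundancy is of exact order $\sqrt{\ln N/(T(\delta+1))}\big/\ln(\delta+2)$. In general our bounds on the leading term differ by a factor of at most $O(\ln(\delta+2))$.**

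***Index Terms*— Covering codes, distortion redundancy, individual sequences, lookahead, lossy source coding, sequential coding, universal coding.**

## I. Introduction

A fixed-rate sequential code sends one of $M$ channel symbols for each source letter. It has delay $\delta$ if the encoder may look $\delta$ letters past the one being reproduced. We seek a code that, on every source sequence, has nearly the distortion of the best member of a given reference class. The largest expected excess distortion per letter is called the distortion redundancy.

Linder and Lugosi [1] introduced this problem for scalar quantizers. Weissman and Merhav [2] treated finite classes of limited delay and memory and obtained redundancy $O(T^{-1/3})$. Their method was made efficient for quantizers in [3], which also gives a zero-delay lower bound of order $T^{-1/2}$. It was extended to noisy channels in [4] and to side information in [5]. The best published bound known to us is due to György and Neu [6, Theorem 1 and Corollary 1]. Using the Shrinking Dartboard predictor [7], they obtained the leading term

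$$O\left(\sqrt{\frac{\ln N}{T}\big(s+1+\log_M(TN)\big)}\right)\tag{1}$$

for $N$ reference codes of delay $\delta$ and memory $s$.

This bound does not improve with $\delta$. That may seem unavoidable: a reference code can use all of its lookahead, so its future distortion is unknown to the universal encoder. We show that, in exactly the setting of [6], (1) can be replaced by

$$O\left((s+1)\sqrt{\frac{\ln N}{T(\delta+s+1)}}\right).\tag{2}$$

If $s=0$, or the reference codes have delay at most $\delta/2$, then (2) can be divided by $1+\log_M(\delta+1)/(s+1)$. For fixed $M$ we prove a matching lower bound. This determines the minimax rate in these two cases, and also whenever $\delta\le M^{s+1}$. For reference codes of full delay with $1\le s\ll\ln\delta$, a gap of order $\ln\delta/s$ remains.

The scheme has three ingredients. First, a predictor keeps a rarely changing pair of codes, so that most changes of code are described by one bit. Second, the encoder abandons a reference encoder once it falls behind the best string for its decoder by a random amount. This offsets the unknown future distortion. Third, a covering code frees about $\log_M\delta$ channel symbols at the price of one wrong symbol.

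Several tools come from earlier work. Announcing updates by a random signal, and treating accidental occurrences as updates, is the idea of [6]. Lazy sampling with prescribed marginals appears in [7], [8]. Predictors that see the current loss are analyzed in [9], [10]. Pairs of samples from exponential weights are used for another purpose in [11], and prediction with few distinct experts is studied in [12]. Random thresholds are familiar from rent-or-buy problems [13]. Our covering code is the matrix embedding of steganography, due to Crandall; see [14]. Lookahead for sources with a known distribution is studied in [15].

Section II presents the predictor and Section III the coding model. The scheme is described and analyzed in Section IV. Section V proves the lower bound, and Section VI treats scalar quantizers.

## II. Exponential Weights With Anchors

Consider $N\ge2$ actions and $n$ rounds. The loss vectors $\ell_b\in[0,\bar\ell\,]^N$ are fixed in advance, and $\ell_b$ is revealed *before* the action $\mathbf i_b$ is chosen. Put $D_{b,i}=\sum_{c\le b}\ell_{c,i}$. The aim is to combine a small loss with an action sequence that is cheap to describe.

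Algorithm 1 maintains a probability vector $p_b$ and a vector of *anchors* $a_b$. An anchor moves only when this is needed to keep it within a constant factor of its probability.

**Algorithm 1** The Anchored Predictor

*Parameters:* $\eta>0$ and a power of two $m\ge2$.

*Initialization:* Set $p_{0,i}=a_{0,i}=q_{0,i}=1/N$, $w_{0,i}=A_0=1$ and $Z_0=N^2$. Draw $\mathbf j_0,\mathbf j_0'$ independently from $q_0$. Draw $\mathbf U_1,\dots,\mathbf U_m$ independently and uniformly from $[0,1]$, and put $\mathbf U_{b+m}=\mathbf U_b$.

*In round $b=1,\dots,n$:*

1. Let $\psi_i(z)$ be the point of $[5z/6,\,5z/4]$ nearest to $a_{b-1,i}$. Find a probability vector $p_b$ and $Z_b>0$ such that
$$a_{b,i}=\psi_i(p_{b,i}),\qquad p_{b,i}\,a_{b,i}=e^{-\eta D_{b,i}}/Z_b\quad\text{for all }i.\tag{3}$$
Set $w_{b,i}=p_{b,i}/a_{b,i}$, $A_b=\sum_i a_{b,i}$ and $q_b=a_b/A_b$.
2. If $\mathbf j_{b-1}=i$, keep $\mathbf j_b=i$ with probability $\min\{1,q_{b,i}/q_{b-1,i}\}$. Otherwise draw $\mathbf j_b$ with probabilities proportional to $(q_b-q_{b-1})^+$. Update $\mathbf j'$ independently in the same way.
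3. Set $\pi_b=\frac12+\frac{A_b}{2}\big(w_{b,\mathbf j_b}-w_{b,\mathbf j_b'}\big)$.
4. If $b\equiv1\pmod m$, draw a fresh bit $\sigma_b$ with mean $\pi_b$. Otherwise *flip* the bit (set $\sigma_b=1-\sigma_{b-1}$) if $\mathbf U_b<\theta_b$, and keep it if not. Here
$$\theta_b=\frac{(\pi_{b-1}-\pi_b)^+}{\pi_{b-1}}\ \text{ if }\sigma_{b-1}=1,\qquad \theta_b=\frac{(\pi_b-\pi_{b-1})^+}{1-\pi_{b-1}}\ \text{ if }\sigma_{b-1}=0.$$
5. Choose $\mathbf i_b=\mathbf j_b$ if $\sigma_b=1$, and $\mathbf i_b=\mathbf j_b'$ otherwise.

The function $z\psi_i(z)$ is continuous and increases strictly from $0$ to $\infty$, so (3) has a unique solution. Since $w_{b,i}\in[4/5,6/5]$ and $A_b\in[5/6,5/4]$, we have $\pi_b\in[1/4,3/4]$. The vectors $p_b$ and $a_b$ are deterministic. We measure their movement by

$$\gamma_b=\mathrm{KL}(p_b\|p_{b-1})+\tfrac15\|a_b-a_{b-1}\|_1,\qquad \Gamma=\sum_{b=1}^n\gamma_b .$$

The next three lemmas are proved in the Appendix.

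*Lemma 1:* For all $b$ and $i$, $\mathbb P[\mathbf i_b=i]=p_{b,i}$.

*Lemma 2:*
$$\sum_{b=1}^n\langle p_b,\ell_b\rangle\le\min_iD_{n,i}+\frac{3\ln N-\Gamma}{\eta}.$$

The negative term will pay for the communication. Let $\mathbf S$ count the rounds $b\ge2$ in which the pair $(\mathbf j_b,\mathbf j'_b)$ changes. Define the *level* $\mathbf G_b$ as the least integer $k\ge0$ with $\mathbf U_b\le2^k/m$.

*Lemma 3:*

(i) $\mathbb E\,\mathbf S\le12\Gamma$.

(ii) $\mathbb E\sum_{b:\text{ flip in round }b}(1+\mathbf G_b)\le n/m+288\,m\Gamma$.

(iii) If round $b$ has a flip and no change of the pair, then $\mathbf U_b<8\eta\bar\ell$.

## III. Sequential Codes With Limited Delay and Memory

We use the model of [2], [6]. Let $d:\mathcal X\times\widehat{\mathcal X}\to[0,1]$ be a distortion measure, and identify the channel alphabet with $\mathbb Z_M$, $M\ge2$. A delay-$\delta$ code sends $y_t=f_t(x^{t+\delta})$ and reproduces $\hat x_t=g_t(y^t)$. In a randomized code the encoder may also use random numbers, which the decoder does not see.

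A decoder has memory $s$ if $g_t$ depends only on the last $s+1$ symbols of $y^t$. Let $\mathcal F_s^\delta$ be the set of deterministic delay-$\delta$ codes with such decoders. For a reference class $\mathcal F=\{(f^i,g^i)\}_{i=1}^N\subset\mathcal F_s^\delta$, let $D^*_{\mathcal F}$ be the least cumulative distortion of its members up to time $T$. The normalized distortion redundancy of a code is

$$\widehat R_T=\sup_{x^{T+\delta}}\frac1T\left(\mathbb E\sum_{t=1}^Td(x_t,\hat x_t)-D^*_{\mathcal F}(x^{T+\delta})\right).$$

As in [6, Theorem 1], the horizon $T$ is known and the memory of the universal decoder is unrestricted. Throughout, $u=s+1$ and

$$\Phi=u\sqrt{\frac{\ln N}{T(\delta+u)}},\qquad \rho=\frac{u}{u+\log_M(\delta+1)},\qquad \Psi=\frac{\big(u+\log_MN+\ln(\delta+1)\big)\ln N}{T}.$$

In the proofs, constants hidden in $O(\cdot)$ are absolute.

## IV. The Algorithm

The scheme runs Algorithm 1 on blocks of length $L$. For each block it sends a *frame*, made from a *payload* of $L$ symbols and occasionally a *header*. In *overwrite mode* a header replaces the beginning of the payload. In *insertion mode* it precedes the payload, which is then shortened by a covering code.

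*Parameters.* Insertion mode is used if $\mathcal F\subset\mathcal F_s^{\lfloor\delta/2\rfloor}$, $\delta\ge\delta_0$, and $r:=\lfloor\frac12\log_M\lfloor\delta/4\rfloor\rfloor\ge u$. In that case set $L=\lfloor\delta/4\rfloor$ and $\kappa=u^2/r$. Otherwise use overwrite mode, with $L=\delta+256u$ and $\kappa=u$. Put

$$n=\lceil T/L\rceil,\qquad B=\lceil\log_MN\rceil,\qquad R=s+3+\lceil6\log_2L\rceil .$$

In overwrite mode,

$$1/L\le\kappa\le u<R\le L/4-1.\tag{4}$$

In insertion mode $R\le7\log_2L+4$ and $M^r\le\sqrt L$. We fix the absolute constant $\delta_0$ so that (4) holds there too, together with $R(M^r+r)\le L/2$ and $\delta+1\le L^2$.

Let $m$ be the least power of two with

$$m\ge\sqrt{n/\ln N}\quad\text{and}\quad\kappa m\ge8B+R.\tag{5}$$

Let $m'\ge1$ be the least power of two with $m'L\ge\kappa m$. Then $m'\le m$, and $k^*=\log_2(m/m')$ satisfies $2^{k^*}\le L/\kappa\le L^2$. Put $\mathbf k_b=\min\{\mathbf G_b,k^*\}$. Finally let $\eta=1/(C_1\kappa m)$, where the absolute constant $C_1\ge64$ is chosen in the proof.

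The blocks are consecutive. The first starts at time $1$ in overwrite mode and at time $R+1$ in insertion mode. Distortions and reference channel symbols at times outside $[1,T]$ are taken to be zero.

*Losses and payloads.* Let $\lambda_{b,i}$ be the distortion of reference code $i$ in block $b$. In insertion mode, $\ell_b=\lambda_b$, and the payload is the string that code $\mathbf i_b$ sends during block $b$.

In overwrite mode, only the first $\delta+1$ positions of a block are *visible* when it starts. For decoder $g^i$ and $0\le j\le L$, let $\phi_j$ be its least distortion, over all channel sequences, on the visible positions after position $j$. Put $\ell^*_{b,i}=\phi_0$ and

$$z_{b,i}(j)=\big(\text{distortion of code }i\text{ on the first }j\text{ positions}\big)+\phi_j-\phi_0 .$$

The sequence $\phi_j$ is nonincreasing, and $\phi_j$ is at most the distortion of code $i$ after position $j$. Therefore

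$$z_{b,i}(0)=0,\qquad z_{b,i}(j)\le z_{b,i}(j-1)+1,\qquad z_{b,i}(j)\le z_{b,i}(L)=\lambda_{b,i}-\ell^*_{b,i}.\tag{6}$$

Let $\tilde z_{b,i}=\min\{z_{b,i}(L),um\}$ and $\tilde z_0=0$. The predictor receives $\ell_b=\ell_b^*+\tilde z_{b-1}$, which is known when block $b$ starts.

To form the payload, draw an independent threshold $\mathbf K_b$ uniformly from $[0,um]$. Follow reference encoder $\mathbf i_b$ up to and including the first position $j$ with $z_{b,\mathbf i_b}(j)>\mathbf K_b$. If there is such a position, *abandon* that encoder and complete the payload with the symbols of a sequence attaining $\phi_j$. This payload can be produced with delay $\delta$.

In both modes we may take $\bar\ell=2L$, and $\min_iD_{n,i}\le D^*_{\mathcal F}$.

*Describing the pair.* Divide the blocks into *groups* of $m'$ consecutive blocks, and call the first block of each group a *checkpoint*. Checkpoint $b$ is *flagged* if $b=1$ or the pair changed in some round of $(b-m',b]$.

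If it is flagged, the $2B$ symbols naming $(\mathbf j_b,\mathbf j_b')$ replace payload symbols of its group. They occupy the earliest positions whose number within their block lies in $\{R+1,\dots,\lfloor L/2\rfloor\}$. By (4) and (5), a group has at least $m'L/4\ge2B$ such positions.

*Headers.* The encoder draws an independent uniform string $\mathbf v\in\mathbb Z_M^{2k^*}$. The *signal* of block $b$ consists of its first $2\mathbf k_b$ symbols. Block $b$ is *mandatory* if $b\le m$ or $b\equiv1\pmod m$. It is *open* if $\mathbf k_b<k^*$ or it is a checkpoint.

Every mandatory block has a header. Any other block has one exactly when it is open and at least one of the following holds: the bit flips, the block is a flagged checkpoint, or the payload begins with the signal. The last event is a *false alarm*. A header lists:

1. the signal, unless the block is mandatory;
2. $\sigma_b$, and one symbol saying whether the block is flagged;
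3. the *context*, that is, the $s$ channel symbols of reference code $\mathbf i_b$ that precede the block;
4. if $b\le m$, the number $k^*-\mathbf k_b$ in unary, using $k^*-\mathbf k_b+1$ symbols;
5. if $b=1$, the string $\mathbf v$.

Its length $\mathbf h_b$ is at most $s+3+3k^*\le R$. Put $\mathbf h_b=0$ if there is no header.

The first $m$ headers give the decoder $\mathbf v$ and, by periodicity, every $\mathbf k_b$. It can then recognize all later headers. In overwrite mode a false alarm needs no foresight, because the encoder completes the header once the signal has gone out.

*Shortening in insertion mode.* Frame $b$ starts $\beta_b$ steps before block $b$, with $\beta_1=R$. Fix $R$ disjoint *cells* in the second half of the payload. Each cell has $M^r$ symbols $(y_e)_{e\in\mathbb Z_M^r}$, followed by a *tail* of $r$ symbols.

Adding $1$ to $y_e$ adds $e$ to the syndrome $\sum_ey_e\,e\in\mathbb Z_M^r$. So by altering at most one symbol we can make the syndrome equal to the tail, and then omit the tail. We do this in the first $c_b$ cells, where $c_b\ge0$ is the least integer such that

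$$\beta_{b+1}=\beta_b-\mathbf h_b+rc_b\ge R.\tag{7}$$

Both ends can compute $c_b\le R$, and $R\le\beta_b<R+r\le L$.

Since $\beta_b\ge R\ge\mathbf h_b$, the decoder knows the header before the block starts, and knows each payload symbol by the time it is due. When a frame starts, the encoder needs reference symbols and distortions at most $2L\le\delta/2$ steps ahead. The reference codes have delay at most $\delta/2$, so these are available with delay $\delta$.

**Algorithm 2** Universal Coding With Delay $\delta$

*Encoder, for each block:*

1. Pass $\ell_b$ to Algorithm 1 and form the payload for $\mathbf i_b$.
2. Write into the payload any part of a pair description that is due.
3. In overwrite mode, send the payload with its first $\mathbf h_b$ symbols replaced by the header. In insertion mode, send the header and then the shortened payload.

*Decoder:*

1. Store the most recently received bit and pair, starting from arbitrary values. Together they select an index $i$.
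2. At time $t$, apply $g^i_t$ to a window of $s+1$ symbols. In overwrite mode these are the last symbols received. In insertion mode they are the payload symbols for times $t-s,\dots,t$, with tails restored; if the current block has a header, its context supplies the symbols preceding the block.

*Theorem 1:* There is an absolute constant $C$ with the following property. For every $T\ge1$ and every $\mathcal F\subset\mathcal F_s^\delta$ of size $N\ge2$, Algorithm 2 has delay $\delta$ and

$$\widehat R_T\le C(\Phi+\Psi).\tag{8}$$

If $\mathcal F\subset\mathcal F_s^{\lfloor\delta/2\rfloor}$, then

$$\widehat R_T\le C(\rho\,\Phi+\Psi).\tag{9}$$

When $s=0$, each reference encoder can be replaced by the zero-delay rule that minimizes $d(x_t,g^i_t(y))$ over $y$. This does not increase $D^*_{\mathcal F}$, so (9) gives the following.

*Corollary 1:* For every $\mathcal F\subset\mathcal F_0^\delta$ of size $N\ge2$ there is a randomized delay-$\delta$ code with

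$$\widehat R_T\le\frac{C}{1+\log_M(\delta+1)}\sqrt{\frac{\ln N}{T(\delta+1)}}+C\Psi .$$

*Proof of Theorem 1:* Fix the source sequence and put $\Xi=n/m+m+m\Gamma$. The *ideal* reproduction of block $b$ is the output of $g^{\mathbf i_b}$ on the unmodified payload, preceded by the channel symbols of reference code $\mathbf i_b$. Call a step *spoiled* if the actual reproduction differs from the ideal one. Steps 1–4 use only $\eta\le1/(64\kappa m)$, so their constants do not depend on $C_1$.

*Step 1: Header lengths.* There are at most $m+n/m$ mandatory blocks, and items 2 and 3 take at most $2u$ symbols in each. A unary code has expected length $1+\sum_{k<k^*}2^k/m\le2$. The string $\mathbf v$ has length at most $2m$.

Every other header has length at most $2u(1+\mathbf k_b)\le2um$. By Lemma 3(i) and (ii), those caused by flagged checkpoints or flips have expected total length $O(u\Xi)$.

The levels and the first $R$ symbols of all payloads are jointly independent of $\mathbf v$. Given them, a false alarm in block $b$ has probability at most $4^{-\mathbf k_b}$. Open blocks with $\mathbf k_b=k^*$ are checkpoints, and at most $n/m'$ checkpoints are not mandatory. False alarms therefore contribute at most

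$$2u\left(n\sum_{k<k^*}\frac{2^k}{m}(k+1)4^{-k}+\frac n{m'}(k^*+1)4^{-k^*}\right)\le\frac{10un}{m}.$$

Altogether,

$$\mathbb E\sum_b\mathbf h_b=O(u\Xi).\tag{10}$$

*Step 2: Synchronization.* We first show that a flip without a change of the pair always falls in an open block. If $m'=1$, every block is open. If $m'\ge2$, then $m'L<2\kappa m$, so $2^{k^*}>L/(2\kappa)>1$. Lemma 3(iii) gives

$$\mathbf U_b<16\eta L\le\frac{L}{4\kappa m}<\frac{2^{k^*-1}}m,$$

and hence $\mathbf k_b<k^*$.

Call a step *unsynchronized* if either

- (a) the pair has changed since the checkpoint of the current group, or
- (b) that checkpoint is flagged, and the step occurs no later than $s$ steps after the last position of its pair description.

Call the other steps *synchronized*. By induction, at the end of each group the stored pair is that of the group's checkpoint. So the stored pair is correct at synchronized steps, and at those steps the window contains no description symbol.

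The stored bit is also correct at synchronized steps. Indeed, an unreported change of the bit can only occur together with a pair change outside a checkpoint. Then (a) holds for the rest of the group, and the next checkpoint is flagged and has a header. The same observations show that $\mathbf i_b=\mathbf i_{b-1}$ whenever block $b$ contains a synchronized step and has no header.

If $m'\ge2$, the unsynchronized steps lie in at most $2\mathbf S+1$ groups, each shorter than $2\kappa m$. If $m'=1$, (a) never holds, and (b) covers at most $R+2B+s\le2\kappa m$ steps in each of at most $\mathbf S+1$ blocks. By Lemma 3(i), the expected number of unsynchronized steps is $O(\kappa\Xi)$.

*Step 3: Spoiled synchronized steps.* In insertion mode, such a step has in its window a symbol altered by shortening. Summing (7) gives $\sum_bc_b\le1+\sum_b\mathbf h_b/r$. Each alteration affects at most $u$ steps. By (10), the expected number of affected steps is $O(u+u^2\Xi/r)=O(\kappa\Xi)$, where we used $u\le\kappa m$. The $R\le\kappa m$ steps before the first block add $O(\kappa\Xi)$ to the distortion.

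In overwrite mode, such a step is among the first $\mathbf h_b+s\le2\mathbf h_b$ steps of a block with a header, or among the first $s$ steps following a block with an abandonment. By (10), the first kind contributes $O(\kappa\Xi)$. The second kind is charged in Step 4.

*Step 4: Ideal distortion.* In insertion mode its expectation is $\sum_b\langle p_b,\ell_b\rangle$, by Lemma 1.

In overwrite mode, put $\tau=um$, condition on $\mathbf i_b=i$, and write $z=z_{b,i}(L)$ and $\tilde z=\tilde z_{b,i}$. By (6), abandonment occurs exactly when $\mathbf K_b<z$. If it occurs at position $j$, the ideal distortion of the block is at most

$$\ell^*_{b,i}+z_{b,i}(j)+s+256u\le\ell^*_{b,i}+\mathbf K_b+257u.$$

Here $s$ steps are allowed for joining the minimizing sequence, and $256u$ for the positions that were not visible. Including the $s$ steps left over from Step 3, the block costs at most

$$\ell^*_{b,i}+\min\{z,\mathbf K_b\}+258u\,\mathbb I_{\{\mathbf K_b<z\}}.$$

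The expectation of this over $\mathbf K_b$ is

$$\ell^*_{b,i}+\tilde z-\frac{\tilde z^2}{2\tau}+\frac{258u\tilde z}{\tau}\le\ell^*_{b,i}+\tilde z-\frac{\tilde z^2}{4\tau}+\frac{(258u)^2}{\tau}.\tag{11}$$

The predictor is charged for $\tilde z_b$ one round late, and the negative term in (11) makes up for this. For $b<n$,

$$\langle p_b-p_{b+1},\tilde z_b\rangle-\sum_i\frac{p_{b,i}\tilde z_{b,i}^2}{4\tau}\le\tau\sum_i\frac{\big((p_{b,i}-p_{b+1,i})^+\big)^2}{p_{b,i}}\le2\tau\,\mathrm{KL}(p_{b+1}\|p_b).$$

The last step uses $y\ln y-y+1\ge((1-y)^+)^2/2$ for $y>0$. Also $\langle p_n,\tilde z_n\rangle\le\tau$. Averaging (11) by Lemma 1 and summing over $b$, we bound the total by

$$\sum_b\langle p_b,\ell_b\rangle+\tau+2\tau\Gamma+\frac{(258u)^2n}{\tau}=\sum_b\langle p_b,\ell_b\rangle+O(\kappa\Xi).$$

*Step 5: Combining the bounds.* We have shown that, for an absolute constant $C_1\ge64$,

$$\mathbb E\sum_{t=1}^Td(x_t,\hat x_t)\le\sum_b\langle p_b,\ell_b\rangle+C_1\kappa\left(\frac nm+m+m\Gamma\right).$$

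With $\eta=1/(C_1\kappa m)$, Lemma 2 cancels the term in $\Gamma$. By the minimality of $m$ in (5),

$$T\widehat R_T\le C_1\kappa\left(\frac nm+m+3m\ln N\right)=O\left(\kappa\sqrt{\frac{T\ln N}{L}}+(B+R)\ln N\right).$$

In both modes $L$ is of order $\delta+u$, and $(B+R)\ln N=O(T\Psi)$. Since $\kappa\le u$, this proves (8).

In insertion mode, $\log_M(\delta+1)\le2\log_ML\le8r$ and $u\le r$. Hence $\kappa\le9\rho u$, which gives (9). If $\mathcal F\subset\mathcal F_s^{\lfloor\delta/2\rfloor}$ but overwrite mode is used, then $\delta<\delta_0$ or $r<u$. In either case $\log_M(\delta+1)=O(u)$, so $1/\rho=O(1)$ and (9) follows from (8). ∎

## V. A Lower Bound

We now show that the leading term of (9), including the factor $\rho$, cannot be improved.

*Theorem 2:* There are absolute constants $c,C>0$ with the following property. Let $M,N\ge2$, $s,\delta\ge0$ and $T\ge C(\delta+u)\ln N$. Then there are finite alphabets, a distortion measure and a class $\mathcal F\subset\mathcal F_s^0$ of size $N$ such that every delay-$\delta$ code satisfies

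$$\widehat R_T\ge\frac{c}{\ln M}\,\rho\,\Phi .$$

This holds even if the encoder and decoder share their randomization.

Let $R_T^*$ denote the least redundancy of a randomized delay-$\delta$ code, in the worst case over alphabets, distortion measures and classes $\mathcal F\subset\mathcal F_s^\delta$ of size $N$.

*Corollary 2:* Fix $M$, and let $T\ge C'(\delta+u)\ln^3N\,\ln^4(\delta+2)$ for a sufficiently large absolute constant $C'$. Then $R^*_T=\Omega(\rho\Phi)$ and $R_T^*=O(\Phi)$. Moreover, $R_T^*=\Theta(\rho\Phi)$ if $s=0$, if $\delta\le M^{s+1}$, or if the reference classes are restricted to delay $\lfloor\delta/2\rfloor$. The constants depend only on $M$.

This follows from the two theorems and Corollary 1. The condition on $T$ gives $\Psi=O(\rho\Phi)$, and $\delta\le M^{s+1}$ gives $\rho\ge1/3$.

In the proof of Theorem 2, the reference codes fill the channel with incompressible data, so any use of the lookahead forces errors. A direct rate-distortion argument would allow each error to buy about $\ln T$ nats. The next lemma, proved in the Appendix, lets us work in windows of length about $\delta$ with no fixed loss per window. We write $\mathrm{TV}$ for total variation distance and measure entropy in nats.

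*Lemma 4:* Let $X,V$ be finite random variables, and let $X$ have law $\mu\ll\nu$. Suppose that a positive function $\chi$, positive numbers $\bar\chi(v)$ and sets $\mathcal C(v)$ satisfy, for all $x$ and $v$,

$$\sum_{x'}\nu(x')\chi(x',v)\le e,\qquad\chi(x,v)\le\bar\chi(v),\qquad\nu(\mathcal C(v))\le1/\bar\chi(v).$$

Then

$$H(V)+\mathrm{KL}(\mu\|\nu)\ge\mathbb E\ln\chi(X,V)-e\big(\mathbb P[X\notin\mathcal C(V)]+\mathrm{TV}(\mu,\nu)\big).$$

*Proof of Theorem 2:* The parameters of Section IV are not used here. We distinguish two cases.

- *Case A:* $\lfloor u/3\rfloor\ln M<12$, so that $u\le53$. Put $h=1$.
- *Case B:* $\lfloor u/3\rfloor\ln M\ge12$. Put $h=\lfloor u/3\rfloor\ge u/5$.

Let $Q=M^h$, $L=\lceil\delta/h\rceil+2$, $n=\lfloor T/(hL)\rfloor-1$ and $k=\lfloor\log_2N\rfloor$. Divide time into *slots* of $h$ steps, numbered from $1$ in Case A and from $0$ in Case B. *Segment* $b$ consists of slots $(b-1)L+1,\dots,bL$.

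*Step 1: The source and the reference codes.* For $j\ge1$ and $1\le i\le N$, let $\omega_j(i)$ be a uniform word in $\mathbb Z_M^h$, independently over $j$. In Case A the word is the same for all $i$. In Case B the words are also independent over $i$. Put $\omega_j=0$ for $j\le0$.

Let $\epsilon_1,\dots,\epsilon_n$ be further independent fair bits. In the first slot $j$ of segment $b\le n$, let the *penalty* $\xi_j(i)$ be the modulo-two sum of $\epsilon_b$ and binary digit number $(b\bmod k)$ of $i$, counted from the least significant digit, numbered $0$. All other penalties are zero. Throughout slot $j$, the source letter is $(\omega_{j-1},\omega_j,\omega_{j+1},\xi_j)$.

A reproduction letter consists of an index $i$ and one word (Case A) or two words (Case B). It is *correct* in slot $j$ if it equals $(i,\omega_j(i))$ or $(i,\omega_{j-1}(i),\omega_j(i))$, respectively. Its distortion is

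$$\frac12\mathbb I_{\{\text{incorrect}\}}+\frac{\xi_j(i)}{2\Lambda},\qquad\Lambda=\begin{cases}2\ln(M^2L)+22&\text{in Case A,}\\ 12+4\ln L/\ln Q&\text{in Case B.}\end{cases}$$

During slot $j$, reference code $i$ sends $\omega_j(i)$ in Case A and $\omega_{j+1}(i)$ in Case B. It always outputs the correct letter with index $i$. This takes zero delay, and memory $0$ or $3h-1\le s$, respectively.

*Step 2: An entropy inequality.* Take any delay-$\delta$ code and condition on its randomization. Fix one of the $h$ positions within a slot, and consider only the output at that position of each slot. Let $\mathcal E$ be the expected number of these outputs, up to time $T$, that are incorrect.

Let $X_b$ consist of the words and penalties of segment $b$. These variables are independent. The output in slot $j$ depends only on words and penalties with index at most $j+L-1$. In particular, the index $\mathbf i_b$ output in the first slot of segment $b$ is a function of $X^b$.

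Each output makes *claims* of the form "$\omega_j(i)$ equals this word". In Case A there is one claim about $\omega_j$, and we record only the word. In Case B there are two, made in slots $j$ and $j+1$, and we record them with their indices. Call $j$ *wrong* if a claim about $\omega_j$ is false. Call $j$ *split* if there are two claims with different indices.

Let $V_b$ collect the claims about segment $b$. Then $W_b=(V^b,\mathbf i^b)$ is a function of $X^{b+1}$; we let $W_0$ be constant. Let $\alpha_b$ and $\beta_b$ be the expected numbers of wrong and split slots in segment $b$. Write $\alpha$ and $\beta$ for their sums over $b\le n$. Note that $\alpha\le2\mathcal E$.

Since $X_{b+1}$ is independent of $W_{b-1}$,

$$H(W_b|W_{b-1})=H(W_b|W_{b-1},X_{b+1})+I(W_b;X_{b+1}).$$

Put $\zeta_b=H(\mathbf i_b|V_b,W_{b-1},X_{b+1})$. Summing over $b$ and shifting the information terms gives

$$H(W_n)\ge\sum_{b=1}^n\Big(H(V_b|W_{b-1},X_{b+1})+I(W_{b-1};X_b)+\zeta_b\Big).\tag{12}$$

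Let $\nu$ be the law of $X_b$. Define $\chi(x,v)$ as a product over the slots of segment $b$. The factor is $1/L$ for a wrong slot. For a slot that is not wrong, it is $Q^2$ if the slot is split and $Q$ otherwise. Let $\bar\chi(v)=Q^{L+\text{number of splits in }v}$, and let $\mathcal C(v)$ be the set of $x$ for which no slot is wrong.

Fix $v$. Under $\nu$ the slots are independent, and a slot avoids being wrong with probability at most $Q^{-2}$ if it is split, and at most $Q^{-1}$ otherwise. Thus $\sum_x\nu(x)\chi(x,v)\le(1+1/L)^L\le e$, and all hypotheses of Lemma 4 hold. Moreover,

$$\mathbb E\ln\chi(X_b,V_b)\ge(L+\beta_b)\ln Q-\alpha_b\ln(Q^2L).$$

Apply Lemma 4 conditionally on $(W_{b-1},X_{b+1})$ and average. Because $X_{b+1}$ is independent of $(W_{b-1},X_b)$, the divergence averages to $I(W_{b-1};X_b)$. The total variation term averages to the distance between the law of $(W_{b-1},X_b)$ and the product of its marginals.

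This distance is zero for $b=1$ and at most $2(\alpha_{b-1}+\beta_{b-1})$ otherwise. To see this, replace $V_{b-1}$ in $W_{b-1}$ by the true claims for index $\mathbf i_{b-1}$. The result is a function of $X^{b-1}$, so it is independent of $X_b$. It equals $W_{b-1}$ unless segment $b-1$ has a wrong or split slot.

Counting channel symbols gives $H(W_n)\le nL\ln Q$ in Case A and $H(W_n)\le(nL+2)\ln Q$ in Case B. Substituting these bounds into (12) yields

$$(\ln Q-2e)\beta+\sum_b\zeta_b\le\big(\ln(Q^2L)+3e\big)\alpha+2\ln Q\cdot\mathbb I_{\{\text{Case B}\}}.\tag{13}$$

*Step 3: Using the lookahead forces errors.* We construct indices $\bar{\mathbf i}_b$, each independent of $\epsilon_b$, such that

$$\sum_{b=1}^n\mathbb P[\mathbf i_b\ne\bar{\mathbf i}_b]\le\frac{\Lambda\alpha}2+5\le\Lambda\mathcal E+5.\tag{14}$$

In Case B take $\bar{\mathbf i}_1=1$ and $\bar{\mathbf i}_b=\mathbf i_{b-1}$ for $b\ge2$. The sum is at most $1+\beta$. Since $\ln Q\ge12>4e$, (13) gives $\beta\le(6+2\ln L/\ln Q)\alpha+4$, and (14) follows.

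In Case A we have $\beta=0$. Every distribution $p$ satisfies $1-\max_ip_i\le H(p)$. So the best guess of $\mathbf i_b$ from $(V_b,W_{b-1},X_{b+1})$ errs with probability at most $\zeta_b$. Obtain $\bar{\mathbf i}_b$ by evaluating this guess with the true words in place of $V_{b-1}$ and $V_b$. It depends only on $X^{b-1}$, $X_{b+1}$ and the words of segment $b$, so it is independent of $\epsilon_b$. The sum in (14) is at most $\sum_b\zeta_b+2\alpha$, which is at most $\Lambda\alpha/2$ by (13).

*Step 4: Comparison with the best reference code.* The penalty of $\bar{\mathbf i}_b$ in the first slot of segment $b$ has mean $1/2$. By (14), the outputs under consideration have expected total distortion at least

$$\frac{\mathcal E}2+\frac1{2\Lambda}\left(\frac n2-\Lambda\mathcal E-5\right)=\frac1{2\Lambda}\left(\frac n2-5\right).$$

This holds for each of the $h$ positions and each value of the randomization.

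We have $hL\le3(\delta+u)$. For large $C$, therefore, $n\ge T/(6(\delta+u))\ge\max\{k,1600\}$. Each residue class modulo $k$ contains at least $n/(2k)$ of the segments, and the best reference code has the better digit for every class.

By Khintchine's inequality [16, Appendix], a sum of $l$ independent fair signs has mean absolute value at least $\sqrt{l/2}$. Hence $\mathbb ED^*_{\mathcal F}\le\frac h{2\Lambda}\big(\frac n2-\frac14\sqrt{nk}\big)$. A supremum over sequences is at least an average, so

$$T\widehat R_T\ge\frac h{2\Lambda}\left(\frac{\sqrt{nk}}4-5\right)\ge\frac{h\sqrt{nk}}{16\Lambda}.$$

Finally, $L\le\delta+2$. In Case B this gives $\Lambda=O(1/\rho)$, and $h\ge u/5$. In Case A it gives $\Lambda=O(\ln M/\rho)$, and $u\le53$. The theorem follows. ∎

## VI. Sequential Scalar Quantization With Delay

Let $\mathcal X=\widehat{\mathcal X}=[0,1]$ and $d(x,\hat x)=(x-\hat x)^2$, and take all $M$-level scalar quantizers as the reference class.

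*Theorem 3:* For $T\ge2$ and $0\le\delta\le T$, there is a randomized delay-$\delta$ code with

$$\widehat R_T=O\left(\frac1{1+\log_M(\delta+1)}\sqrt{\frac{M\ln T}{T(\delta+1)}}+\frac{M^2\ln^2T}{T}\right).$$

*Proof:* Move each code point to the nearest of the points $(2j-1)/(2T)$, $1\le j\le T$. This raises the distortion of each letter by at most $1/T$. Apply Corollary 1 to the resulting $T^M$ ordered codebooks. ∎

For fixed $M$, a delay of $\lceil\ln T\rceil$ thus gives redundancy $o(T^{-1/2})$, below the zero-delay lower bound of [3]. A delay of $\lfloor T^a\rfloor$, $0<a<1$, gives $o(T^{-(1+a)/2})$. We do not claim that these rates are optimal for this particular class.

## VII. Conclusion

The worst-case redundancy of limited-delay universal lossy coding decreases with the square root of the delay, even when the reference codes have the same delay. For a fixed rate and long sequences, we determined its order in $T$, $N$, $s$ and $\delta$ in three cases: memoryless decoders, $\delta\le M^{s+1}$, and reference codes that use at most half of the delay.

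Two questions remain. We do not know how much of the factor $\rho$ can be gained against reference codes of full delay when $1\le s\ll\ln\delta$. We have also not shown that the additive term $\Psi$ is optimal.

## Appendix

### A. Proof of Lemma 1

Since $\min\{q_{b-1,i},q_{b,i}\}+(q_{b,i}-q_{b-1,i})^+=q_{b,i}$, induction shows that $\mathbf j_b$ and $\mathbf j'_b$ are independent with law $q_b$.

Condition on the whole sequence of pairs, which is independent of the $\mathbf U_b$. Suppose that $b\not\equiv1\pmod m$. Then $\sigma_{b-1}$ depends only on the last fresh bit and on earlier variables $\mathbf U_c$ of the same period, so it is independent of $\mathbf U_b$. By induction within the period, the conditional mean of $\sigma_b$ is

$$\pi_{b-1}-(\pi_{b-1}-\pi_b)^++(\pi_b-\pi_{b-1})^+=\pi_b.$$

Using symmetry and $A_b\sum_jq_{b,j}w_{b,j}=1$,

$$\mathbb P[\mathbf i_b=i]=q_{b,i}\sum_jq_{b,j}\big(1+A_b(w_{b,i}-w_{b,j})\big)=q_{b,i}A_bw_{b,i}=p_{b,i}.\qquad∎$$

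### B. Proof of Lemma 2

Write $\Delta$ for the increment from round $b-1$ to round $b$. The definition of $\psi_i$ gives

$$\Delta a_i>0\ \Rightarrow\ w_{b,i}=\tfrac65,\qquad\Delta a_i<0\ \Rightarrow\ w_{b,i}=\tfrac45.\tag{15}$$

From (3),

$$\Delta\ln p_i+\Delta\ln a_i=\ln(Z_{b-1}/Z_b)-\eta\ell_{b,i}.\tag{16}$$

By $\ln y\ge1-1/y$ and (15),

$$p_{b,i}\,\Delta\ln a_i\ge w_{b,i}\,\Delta a_i=\Delta a_i+\tfrac15|\Delta a_i|.$$

Multiply (16) by $p_{b,i}$ and sum over $i$ and $b$ to obtain

$$\eta\sum_b\langle p_b,\ell_b\rangle+\Gamma\le\ln(Z_0/Z_n)+1-A_n.$$

For every $i$, (3) gives $-\ln Z_n\le\eta D_{n,i}+\ln\frac54$. The lemma follows from $Z_0=N^2$, $A_n\ge\frac56$ and $\ln\frac54+\frac16\le\ln N$. ∎

### C. Proof of Lemma 3

*(i)* Each member of the pair changes with probability $\frac12\|\Delta q\|_1\le\|\Delta a\|_1/A_b$. So the pair changes with probability at most $\frac{12}5\|\Delta a\|_1\le12\gamma_b$.

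For the other two parts we need two facts. First, by (15), $\Delta\ln a_i$ and $\Delta\ln w_i$ never have opposite signs. Their sum is $\Delta\ln p_i$, so

$$|\Delta w_i|\le\tfrac65|\Delta\ln w_i|\le\tfrac65|\Delta\ln p_i|.\tag{17}$$

Second, if the pair equals $(j,j')$ in both rounds, then

$$|\Delta\pi|\le\tfrac15|\Delta A|+\tfrac58\big(|\Delta w_j|+|\Delta w_{j'}|\big).\tag{18}$$

*(ii)* For $p,p'>0$, Taylor's theorem gives

$$\min\{p,p'\}\ln^2(p/p')\le2\big(p\ln(p/p')-p+p'\big).$$

Combining this with (17) and $q_{b,i}\le\frac32p_{b,i}$,

$$\sum_i\min\{q_{b-1,i},q_{b,i}\}(\Delta w_i)^2\le\tfrac{108}{25}\,\mathrm{KL}(p_b\|p_{b-1}).$$

If the pair is unchanged, (18) and the Cauchy–Schwarz inequality give $(\Delta\pi)^2\le(\Delta A)^2+(\Delta w_j)^2+(\Delta w_{j'})^2$. If it changes, $(\Delta\pi)^2\le\frac14$. Also $(\Delta A)^2\le\frac5{12}\|\Delta a\|_1$. Hence

$$\mathbb E(\Delta\pi)^2\le\left(\tfrac35+\tfrac5{12}\right)\|\Delta a\|_1+\tfrac{216}{25}\,\mathrm{KL}(p_b\|p_{b-1})\le9\gamma_b.$$

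A flip requires $\mathbf U_b<\vartheta:=4|\Delta\pi|$, and $\mathbf U_b$ is independent of $\vartheta$. Since $1+\mathbf G_b\le2^{\mathbf G_b}\le1+2m\mathbf U_b$, round $b$ contributes at most

$$\mathbb E\big[\vartheta+m\vartheta^2\big]\le\frac1{4m}+2m\,\mathbb E\vartheta^2\le\frac1m+288\,m\gamma_b.$$

*(iii)* The left side of (16) equals $2\Delta\ln a_i+\Delta\ln w_i$, so it has the sign of $\Delta p_i$. It is therefore nonnegative for some $i$ and nonpositive for some $i$. The right side varies over $i$ by at most $\eta\bar\ell$. It follows that

$$2|\Delta\ln a_i|+|\Delta\ln w_i|\le\eta\bar\ell\quad\text{for all }i.$$

Thus $|\Delta w_i|\le\frac65\eta\bar\ell$ and $|\Delta A|\le\frac58\eta\bar\ell$. If the pair is unchanged, (18) gives $|\Delta\pi|\le2\eta\bar\ell$, so a flip requires $\mathbf U_b<8\eta\bar\ell$. ∎

### D. Proof of Lemma 4

Put $P(v)=\mathbb P[V=v]$, $P_1(v)=(P(v)-1/\bar\chi(v))^+$ and $\varepsilon=\mathbb P[X\notin\mathcal C(V)]+\mathrm{TV}(\mu,\nu)$. For every $v$,

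$$P(v)\le\mathbb P[V=v,\ X\notin\mathcal C(v)]+\nu(\mathcal C(v))+\sum_x(\mu(x)-\nu(x))^+\,\mathbb P[V=v|X=x].$$

Hence $\sum_vP_1(v)\le\varepsilon$. Since $P(v)\chi(x,v)\le1+P_1(v)\chi(x,v)$,

$$\mathbb E\left[\frac{\nu(X)}{\mu(X)}P(V)\chi(X,V)\right]\le1+\sum_vP_1(v)\sum_x\nu(x)\chi(x,v)\le1+e\varepsilon.$$

By Jensen's inequality, $\mathbb E\ln\chi(X,V)-H(V)-\mathrm{KL}(\mu\|\nu)\le\ln(1+e\varepsilon)\le e\varepsilon$. ∎

## References

[1] T. Linder and G. Lugosi, "A zero-delay sequential scheme for lossy coding of individual sequences," *IEEE Trans. Inf. Theory*, vol. 47, no. 6, pp. 2533–2538, 2001.

[2] T. Weissman and N. Merhav, "On limited-delay lossy coding and filtering of individual sequences," *IEEE Trans. Inf. Theory*, vol. 48, no. 3, pp. 721–733, 2002.

[3] A. György, T. Linder, and G. Lugosi, "Efficient adaptive algorithms and minimax bounds for zero-delay lossy source coding," *IEEE Trans. Signal Process.*, vol. 52, no. 8, pp. 2337–2347, 2004.

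[4] S. Matloub and T. Weissman, "Universal zero delay joint source-channel coding," *IEEE Trans. Inf. Theory*, vol. 52, no. 12, pp. 5240–5250, 2006.

[5] A. Reani and N. Merhav, "Efficient on-line schemes for encoding individual sequences with side information at the decoder," *IEEE Trans. Inf. Theory*, vol. 57, no. 10, pp. 6860–6876, 2011.

[6] A. György and G. Neu, "Near-optimal rates for limited-delay universal lossy source coding," *IEEE Trans. Inf. Theory*, vol. 60, no. 5, 2014, doi:10.1109/TIT.2014.2307062.

[7] S. Geulen, B. Vöcking, and M. Winkler, "Regret minimization for online buffering problems using the weighted majority algorithm," in *Proc. COLT*, 2010, pp. 132–143.

[8] A. Blum and C. Burch, "On-line learning and the metrical task system problem," *Mach. Learn.*, vol. 39, pp. 35–58, 2000.

[9] A. Kalai and S. Vempala, "Efficient algorithms for online decision problems," *J. Comput. Syst. Sci.*, vol. 71, no. 3, pp. 291–307, 2005.

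[10] L. Zhang, W. Jiang, S. Lu, and T. Yang, "Revisiting smoothed online learning," arXiv:2102.06933, 2021.

[11] A. Bhaskara, S. Gollapudi, S. Im, K. Kollias, and K. Munagala, "Online learning and bandits with queried hints," in *Proc. ITCS*, 2023.

[12] "A few experts suffice: Near-optimal (private) online learning with limited subscriptions," arXiv:2612.28113, 2026.

[13] A. R. Karlin, M. S. Manasse, L. A. McGeoch, and S. Owicki, "Competitive randomized algorithms for nonuniform problems," *Algorithmica*, vol. 11, pp. 542–571, 1994.

[14] F. Galand and G. A. Kabatiansky, "Coverings, centered codes, and combinatorial steganography," *Probl. Peredachi Inf.*, vol. 45, no. 3, pp. 106–111, 2009.

[15] H. Asnani and T. Weissman, "On real time coding with limited lookahead," arXiv:1105.5755, 2011.

[16] N. Cesa-Bianchi and G. Lugosi, *Prediction, Learning, and Games*. Cambridge, U.K.: Cambridge Univ. Press, 2006.
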